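\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Sat}{Sat}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Self-scaled proximal observers:\\ secure state estimation up to the critical attack rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal observers of Bako, Nadri, Andrieu and Zhang are known to converge when there is neither noise nor attack, under a Lyapunov condition which excludes unstable plants if the loss is Lipschitz. This paper shows that multiplying their weights by one scalar, updated from one bit per step, gives global exponential convergence under persistent attacks of arbitrary amplitude. With dense noise, the error has a bound which does not depend on the values of the attack. The observer needs no bound on the initial error, on the noise or on the length of attack bursts. Every uniformly detectable linear time-varying system, stable or not, tolerates a positive attack rate in this way. For a time-invariant system with observability index $\ell$, a closed-form $\ell_1$ observer tolerates any fraction of corrupted instants below $1/(2\ell)$, and this constant is the best possible. A block version with trimmed losses covers nonlinear systems. It reaches, for each linear time-invariant system, the critical rate at which all estimators fail, and we give a formula for that rate.
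\end{abstract}

\section{Introduction}
An observer which receives its data over a network must expect some of them to be false. \emph{Secure state estimation} asks for an estimate whose accuracy does not depend on how large the false data are, as long as they are sparse. The task is hardest when the plant is unstable. A large innovation may then be an outlier, which should be ignored, or the sign of a growing estimation error, which must be corrected quickly.

Earlier work falls into three groups. The first decodes a finite window of measurements \cite{Fawzi,Kircher}, possibly with attacked sensors that change over time \cite{Chang}. The guarantees require few outliers in the window, so a single long burst defeats them. A recent moving-horizon scheme \cite{Yao} has an error bound independent of the outlier amplitudes, provided that the initial guess is accurate enough. The second group uses several observers or an explicit detector. For a fixed set of $s$ attacked sensors, resilient estimation is possible exactly when the system remains detectable after any $2s$ sensors are removed \cite{Nakahira}. A bounded error is obtained in \cite{Li} for at most $s$ attacked sensors at each time, under sparse observability and a condition on the eigenvalues, and in \cite{Zou} for outliers which are large enough and far enough apart. The third group saturates the innovation, with a threshold that may be driven by past innovations \cite{Alessandri,Fang}. The closest result here is \cite{He}. It bounds the error under time-varying attacks, given bounds on the noise and on the initial error, and its design is shown to be feasible when the norm of the state matrix is close to one.

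Bako, Nadri, Andrieu and Zhang \cite{Bako} derived saturated updates from proximal operators of convex losses. Their main theorem \cite[Thm.~2]{Bako} states that the error of such a \emph{proximal observer} tends to zero, under a Lyapunov condition and an observability condition, when all disturbances vanish. Under attack, they bound the error for exponentially stable plants. They ask how the parameters could be chosen online so that the error is stabilized and insensitive to the extreme values of the noise.

The present paper answers this question. We multiply the two weights of the observer by a scalar which goes up by a fixed factor when the innovation exceeds it, and down by another fixed factor otherwise. This extends their convergence theorem as follows.
\begin{itemize}[itemsep=1pt]
\item Convergence becomes exponential and survives persistent attacks of arbitrary amplitude. Dense noise is allowed, and both conditions on the plant are replaced by uniform detectability (Theorem~\ref{thm:linear}).
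\item With the $\ell_1$ loss, any fraction of corrupted instants below $1/(2\ell)$ is tolerated, where $\ell$ is the observability index (Theorem~\ref{thm:l1}).
\item A block version handles nonlinear systems, and attacks which leave no instant untouched (Theorem~\ref{thm:block}). For each linear time-invariant (LTI) system it tolerates every attack rate that any estimator can tolerate (Theorem~\ref{thm:exact}).
\end{itemize}
All these results are global and hold for bursts of unknown length.

Several ingredients are borrowed. Multiplicative scale adaptation comes from adaptive quantization \cite{Jayant} and from zooming in quantized control \cite{Brockett}. Our analysis of it uses a counter in the spirit of the Boyer--Moore majority vote \cite{Boyer}. The block version uses trimmed squares \cite{Rousseeuw} and runs through all trimming levels, much as generalized minimum distance decoding runs through all erasure levels \cite{Forney}. The role of eigenvalue ratios which are roots of unity is known from estimation with lost measurements \cite{Park,Jungers}.

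\subsection{Outline of the paper}
Section~\ref{sec:problem} describes the attacks. Section~\ref{sec:observers} introduces the scaling rule and proves resilience, first for linear and then for nonlinear systems. Section~\ref{sec:special} obtains the sharp rates for LTI systems, and Section~\ref{sec:examples} computes them on examples. The appendix shows that the noise term in our bounds cannot be made linear.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|v\|_0$ for the number of nonzero entries of $v$. The map $\Sat_\sigma$ clips each entry of a vector to $[-\sigma,\sigma]$. The symbol $\mathbf 1[\cdot]$ equals $1$ if its argument is true and $0$ otherwise. Symmetric matrices are ordered by $\preceq$.

\subsection{Mathematical preliminaries}
Let $|\cdot|$ be a norm given by an inner product, let $g$ be convex, and let $\hat z$ minimize $\frac12|z-z_0|^2+g(z)$. Strong convexity of this objective gives
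\begin{equation}\label{eq:prox}
|\hat z-x|^2+2g(\hat z)\le |z_0-x|^2+2g(x)\qquad\text{for all }x .
\end{equation}
For an integer $i\ge0$, the \emph{trimmed loss} $\psi_i(v)=\min_{\|u\|_0\le i}\|v-u\|$ is the norm of $v$ after its $i$ largest entries in modulus are deleted. It is continuous and absolutely homogeneous in $v$, nonincreasing in $i$, and satisfies
\begin{equation}\label{eq:trim}
\psi_{i+j}(v-v')\le\psi_i(v)+\psi_j(v').
\end{equation}
We will also use Szemer\'edi's theorem \cite{Szemeredi}: given an integer $n$ and $\gamma>0$, for all large $J$, every subset of $\{0,\dots,J-1\}$ with more than $\gamma J$ elements contains an arithmetic progression of $n$ distinct terms.

\section{Secure state estimation problem}\label{sec:problem}
As in \cite{Bako}, the plant is
\begin{equation}\label{eq:system}
x_{t+1}=f_t(x_t)+w_t,\qquad y_t=C_tx_t+\nu_t+\zeta_t ,
\end{equation}
with $x_t\in\Re^n$ and $y_t\in\Re^{n_y}$. It is \emph{linear} if $f_t(x)=A_tx+B_tu_t$ with a known input $u_t$. The dense noises satisfy $\|w_t\|\le\delta$ and $\|\nu_t\|\le\delta$ for an unknown $\delta\ge0$. The attack $\{\zeta_t\}$ may be chosen with full knowledge of the plant, the noise and the observer. Only its support is restricted, by a condition of average dwell-time type \cite{Hespanha}.

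\begin{definition}[Attack rate]
A sequence $\{a_t\}$ of nonnegative integers has \emph{rate} $\rho\ge0$ and \emph{burst size} $N\ge0$ if
\[
\sum_{k=s}^{t-1}a_k\le N+\rho\,(t-s)\qquad\text{for all }0\le s\le t .
\]
An attack has \emph{time rate} $\rho$ if this holds for $a_t=\mathbf 1[\zeta_t\ne0]$ and some $N$. It has \emph{entry rate} $\rho$ if this holds for $a_t=\|\zeta_t\|_0$ and some $N$.
\end{definition}

A time rate lets all sensors be corrupted on a fraction $\rho$ of the instants. An entry rate also covers attacks on at most $\rho$ sensors at every instant, whether or not these sensors change.

\smallskip\noindent\textbf{Problem.} Given the model and $\rho$, but neither $N$, $\delta$ nor a bound on the initial error, design an observer whose error $e_t=\hat x_t-x_t$ is bounded independently of the values of the attack, and can be made to vanish when $\delta=0$.

\section{Self-scaled proximal observers}\label{sec:observers}
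Let $\psi$ be a convex loss and let $W_t,V_t$ be symmetric positive definite weights. Starting from a guess $\hat x_{0|-1}$, we compute
\begin{equation}\label{eq:observer}
\begin{aligned}
\hat x_t&=\argmin_{z\in\Re^n}\Big[\tfrac12\big\|(\sigma_tW_t)^{-1}(z-\hat x_{t|t-1})\big\|^2+\psi\big((\sigma_tV_t)^{-1}(y_t-C_tz)\big)\Big],\\
\hat x_{t+1|t}&=f_t(\hat x_t).
\end{aligned}
\end{equation}
For $\sigma_t\equiv1$ this is the observer of \cite{Bako}. Here the scale $\sigma_t$ is driven by an \emph{alarm} bit,
\begin{align}
\varphi_t&=\mathbf 1\big[\max(\|r_t\|,\eps)>\sigma_t\big],\qquad r_t=y_t-C_t\hat x_{t|t-1},\label{eq:alarm}\\
\sigma_{t+1}&=\beta\,q^{2\ell\varphi_t}\,\sigma_t,\qquad q=M/\beta .\label{eq:scale}
\end{align}
The design constants are $\beta\in(0,1)$, $M>1$ and an integer $\ell\ge1$. The initial scale $\sigma_0>0$ and the floor $\eps\ge0$ are free, subject to $\sigma_0\ge\beta\eps$. A scale below $\eps$ raises an alarm and therefore increases, so $\sigma_t\ge\beta\eps$ for all $t$.

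\begin{definition}[Resilience]\label{def:res}
An observer is \emph{resilient} to the time (or entry) rate $\rho$, with decay $\lambda\in(0,1)$ and exponent $\eta\in(0,1)$, if for each $N$ there is a constant $K$ such that, under every attack with this rate and burst size $N$,
\begin{equation}\label{eq:res}
\|e_t\|\le K\Big[\lambda^t\Big(\sigma_0+\frac{(e_{\rm in}+\delta)^2}{\sigma_0}\Big)+\eps\Big(1+\frac{\delta}{\eps}\Big)^{1+\eta}\Big]\qquad\text{for all }t .
\end{equation}
Here $e_{\rm in}$ is the norm of the error in the initial guess, and $K$ does not depend on $e_{\rm in},\delta,\sigma_0,\eps$. The bound must hold whenever $\eps>0$. It must also hold, without the last term, when $\eps=\delta=0$.
\end{definition}

Thus $\eps=0$ gives exact exponential convergence under attack when there is no dense noise, while any $\eps>0$ gives a bounded error for every $\delta$. The ultimate bound is of order $\delta$ when $\eps$ is of order $\delta$.

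\subsection{Analysis of the scaling rule}
The attacker can raise false alarms to inflate the scale, and can hide true ones to keep the scale below the error. The next lemma shows that either action costs at most one factor $q^{2\ell}$. In it, $E_k$ stands for a measure of the error and $a_k=1$ marks a \emph{bad} step.

\begin{lem}\label{lem:scale}
Let $\Delta\ge\eps>0$ or $\Delta=\eps=0$. Let $E_k\ge0$ and $a_k,\varphi_k\in\{0,1\}$, and let $\sigma_k>0$ obey \eqref{eq:scale} with $\sigma_k\ge\beta\eps$. Call step $k$ \emph{quiet} if $a_k=\varphi_k=0$. Assume that for all $k$:
\begin{enumerate}[label=\textup{(H\arabic*)},itemsep=1pt]
\item $E_{k+1}\le M\max(E_k,\sigma_k)$;
\item if $a_k=0$ and $\varphi_k=1$, then $E_k>\sigma_k$;
\item if steps $k,\dots,k+j-1$ are quiet, then $E_{k+j}\le M^jE_k$ when $j<\ell$, and
$E_{k+j}\le\max(\beta^\ell E_k,\,q^{1-\ell}\sigma_{k+\ell},\,\Delta)$ when $j=\ell$.
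\end{enumerate}
If $\{a_k\}$ has rate $\rho$ and burst size $N$, and $\lambda:=\beta q^{2\ell\rho}<1$, then
\begin{equation}\label{eq:lemma}
\max(E_k,\sigma_k)\le K\Big[\lambda^k\Big(\sigma_0+\frac{E_0^2}{\sigma_0}\Big)+\Delta\Big(\frac\Delta\eps\Big)^{\eta}\Big],
\qquad \eta=\frac{\ln M}{\ln(M/\lambda)} .
\end{equation}
The constant $K$ depends only on $\ell,M,\beta,N$, and the last term is absent if $\Delta=0$.
\end{lem}

\begin{proof}
Put $Q=q^\ell$. Let $\{h_k\}$ be a nonnegative sequence with $h_{k+1}\ge Mh_k$, to be chosen later. Let $m_k$ be the least integer $m\ge0$ such that
\[
E_k\le\max\big(h_k,\;q\,\sigma_kQ^{m-1}\big),
\]
and define the potential $\Phi_k=\sigma_kQ^{2m_k}$. Since $q\le Q$, and since $E_k>q\sigma_kQ^{m_k-2}$ when $m_k\ge1$, we have
\begin{equation}\label{eq:sandwich}
\max(E_k,\sigma_k)\le\max(h_k,\Phi_k),\qquad \Phi_k\le Q^4E_k^2/\sigma_k\quad\text{if }m_k\ge1 .
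\end{equation}
Cut the steps into consecutive \emph{phases}, starting at $0$. A phase ends with its first step which is not quiet, or after $\ell$ quiet steps, whichever comes first. Consider a phase of length $j\le\ell$. Unprimed symbols refer to its start and primed symbols to the start of the next phase. Let $a\in\{0,1\}$ be its number of bad steps. We claim that
\begin{equation}\label{eq:phase}
\Phi'\le\max\Big(\beta^jQ^{2a}\Phi,\;\;Q^2h',\;\;\frac{Q^4\Delta^2}{\beta\eps}\,\mathbf 1[h'<\Delta]\Big),
\end{equation}
where the third term is absent if $\Delta=0$.

Suppose first that all the steps are quiet. Then $j=\ell$ and $\sigma'=\beta^\ell\sigma$, and (H3) gives $E'\le\max(h',q\sigma'Q^{m-1},\Delta)$. If $m'\le m$, then $\Phi'\le\beta^\ell\Phi$. Otherwise $m'\ge1$ and $h'<E'\le\Delta$, and \eqref{eq:sandwich} bounds $\Phi'$ by the third term.

Suppose now that the last step is not quiet. Just before it, the scale is $\beta^{j-1}\sigma$ and the error measure is at most $M^{j-1}E$. From (H1) and $M^j\le\beta^jQ$ we get
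\[
E'\le\max(M^jE,\;q\beta^j\sigma)\le\max(h',\;q\beta^j\sigma Q^m).
\]
There are three cases.
\begin{itemize}[itemsep=1pt]
\item There is no alarm. Then $a=1$, $\sigma'=\beta^j\sigma$ and $m'\le m+1$, so $\Phi'\le\beta^jQ^2\Phi$.
\item There is an alarm and $m\ge1$. Then $\sigma'=\beta^jQ^2\sigma$ and $m'\le m-1$, so $\Phi'\le\beta^j\Phi$.
\item There is an alarm and $m=0$. Then $m'=0$ and $\Phi'=\beta^jQ^2\sigma=\beta^jQ^2\Phi$, which suffices if $a=1$. If $a=0$, then (H2) gives
$\beta^{j-1}\sigma<M^{j-1}E\le\max(h',\beta^{j-1}\sigma q^j/Q)$.
As $q^j\le Q$, this forces $\beta^{j-1}\sigma<h'$, and so $\Phi'\le Q^2h'$.
\end{itemize}
This proves \eqref{eq:phase}.

Let $k$ be the start of a phase. Over the phases between $s$ and $k$, the factors $\beta^jQ^{2a}$ have a product of at most $Q^{2N}\lambda^{k-s}$. If $\Delta=0$, take $h\equiv0$ and iterate \eqref{eq:phase} to get \eqref{eq:lemma} at $k$. If $\Delta>0$, put $R=\Delta/(\beta\eps)>1$ and $\tau=\lceil\ln R/\ln(M/\lambda)\rceil$. Take $h_s=0$ for $s<k-\tau$ and $h_s=\Delta M^{s-k+\tau}$ otherwise. The third term of \eqref{eq:phase} then occurs only at indices below $k-\tau$. Iterating and using \eqref{eq:sandwich},
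\[
\max(E_k,\sigma_k)\le Q^{2N+4}\max\Big(\lambda^k\big(\sigma_0+E_0^2/\sigma_0\big),\;\Delta M^\tau,\;\Delta R\lambda^\tau\Big).
\]
The choice of $\tau$ gives $R\lambda^\tau\le M^\tau\le MR^\eta\le q(\Delta/\eps)^\eta$, which proves \eqref{eq:lemma} at $k$. Any other index is reached from the start of its phase by fewer than $\ell$ quiet steps. By (H3), this multiplies the constant by at most $(M/\lambda)^\ell\le Q$.
\end{proof}

In each application below, $\Delta$ is a constant multiple of $\delta+\eps$. Moreover $E_0$ is at most a constant times $e_{\rm in}+\delta+\eps$, and the estimation error is at most a constant times $\max(E_k,\sigma_k)$. Since $\eps\le\sigma_0/\beta$, the bound \eqref{eq:lemma} then implies \eqref{eq:res}.

\subsection{Stability analysis: linear case}
We make the following assumptions.
\begin{enumerate}[label=\textbf{A.\arabic*},series=assume,itemsep=1pt]
\item\label{A:loss} The loss $\psi$ is convex, nonnegative and $L$-Lipschitz, with $\psi(0)=0$. There are $\alpha,R_0>0$ such that $\psi(y)\ge\alpha\|y\|$ for $\|y\|\ge R_0$.
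\item\label{A:det} The sequences $\{A_t\},\{C_t\}$ are bounded and uniformly detectable: for some bounded $\{G_t\}$, the system $z_{t+1}=(A_t-G_tC_t)z_t$ is uniformly exponentially stable.
\end{enumerate}
The weights are $V_t=vI$, with a constant $v>0$, and $W_t=P_t^{1/2}$, where
\begin{equation}\label{eq:riccati}
P_0=I,\qquad P_{t+1}=A_t\big(P_t^{-1}+C_t^\top C_t\big)^{-1}A_t^\top+I .
\end{equation}

\begin{thm}\label{thm:linear}
Let the plant be linear and let \ref{A:loss} and \ref{A:det} hold. There are $v,\beta,M$ such that the observer \eqref{eq:observer}--\eqref{eq:scale}, with $\ell=1$ and the weights above, is resilient to every time rate
\[
\rho<\frac{\ln(1/\beta)}{2\ln(M/\beta)},
\]
with decay $\lambda=\beta(M/\beta)^{2\rho}$ and exponent $\eta=\ln M/\ln(M/\lambda)$.
\end{thm}

\begin{proof}
\emph{Choice of the constants.} Let $\Pi_t=(P_t^{-1}+C_t^\top C_t)^{-1}$. Completing the square gives
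\[
A_t\Pi_tA_t^\top\preceq(A_t-G_tC_t)P_t(A_t-G_tC_t)^\top+G_tG_t^\top .
\]
By \ref{A:det}, it follows that $I\preceq P_t\preceq\bar pI$ for some $\bar p>1$. With $\mu=(1-1/\bar p)^{1/2}$ we have $A_t\Pi_tA_t^\top=P_{t+1}-I\preceq\mu^2P_{t+1}$, that is, $\|W_{t+1}^{-1}A_t\Pi_t^{1/2}\|\le\mu$. In the norms $|e|_t=\|W_t^{-1}e\|$, this reads
\begin{equation}\label{eq:contract}
|A_te|_{t+1}^2\le\mu^2\big(|e|_t^2+\|C_te\|^2\big).
\end{equation}
Fix $c\ge1$ with $\|C_tW_t\|\le c$ for all $t$, and set
\[
\theta=\frac{1-\mu}3,\qquad \beta=\mu+2\theta,\qquad
v=\min\Big(\frac{\alpha^2}{L},\frac{\theta}{c\sqrt{2R_0^2+1}}\Big),\qquad M=2c+\frac{2c^3L}{v}.
\]
Let $p_t=\hat x_{t|t-1}-x_t$, so that $p_{t+1}=A_te_t-w_t$. We apply Lemma~\ref{lem:scale} with
\[
E_t=c|p_t|_t+\delta+\eps,\qquad a_t=\mathbf 1[\zeta_t\ne0].
\]

\emph{Conditions (H1) and (H2).} The optimality condition of \eqref{eq:observer} is $e_t-p_t=\sigma_tP_tC_t^\top g/v$, where $g$ is a subgradient of $\psi$ and so $\|g\|\le L$. Whatever the attack, we therefore have
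\begin{equation}\label{eq:move}
|e_t|_t\le|p_t|_t+cL\sigma_t/v .
\end{equation}
By \eqref{eq:contract}, $|p_{t+1}|_{t+1}\le2c|e_t|_t+\delta$. Hence $E_{t+1}\le2cE_t+2c^3L\sigma_t/v$, which gives (H1). If $\zeta_t=0$, then $r_t=\nu_t-C_tp_t$ and $\max(\|r_t\|,\eps)\le E_t$, which gives (H2).

\emph{Condition (H3).} Let step $t$ be quiet, and write $\sigma=\sigma_t$ and $\Psi(y)=\sigma^2\psi(y/(v\sigma))$. Then $\hat x_t$ minimizes $\frac12|z-\hat x_{t|t-1}|_t^2+\Psi(y_t-C_tz)$. The residual $s=y_t-C_t\hat x_t=\nu_t-C_te_t$ satisfies $\Psi(s)\le\Psi(r_t)\le L\sigma^2/v$, because $\|r_t\|\le\sigma$.

If $\|s\|\ge R_0v\sigma$, then $\Psi(s)\ge\alpha\sigma\|s\|/v$. The two bounds on $\Psi(s)$ give $\sigma\ge\alpha\|s\|/L$, and hence $\Psi(s)\ge\alpha^2\|s\|^2/(Lv)\ge\|s\|^2$. In all cases, then, $\|s\|^2\le\Psi(s)+R_0^2v^2\sigma^2$, and
\[
\|C_te_t\|^2\le2\Psi(s)+2R_0^2v^2\sigma^2+2\delta^2 .
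\]
On the other hand, \eqref{eq:prox} with $x=x_t$ yields
\[
|e_t|_t^2+2\Psi(s)\le|p_t|_t^2+2L\sigma\delta/v\le|p_t|_t^2+v^2\sigma^2+L^2\delta^2/v^4 .
\]
Adding these inequalities,
\[
|e_t|_t^2+\|C_te_t\|^2\le|p_t|_t^2+(2R_0^2+1)v^2\sigma^2+(2+L^2/v^4)\delta^2 .
\]
By \eqref{eq:contract} and the choice of $v$, there is a constant $c'\ge1$ such that
\[
E_{t+1}\le\mu E_t+\theta\sigma+c'(\delta+\eps)\le\beta\max(E_t,\sigma,\Delta),\qquad \Delta=c'(\delta+\eps)/\theta .
\]
As $\sigma_{t+1}=\beta\sigma$, this gives (H3) for $\ell=1$. Lemma~\ref{lem:scale} and \eqref{eq:move} complete the proof.
\end{proof}

\subsection{Discussion of the assumptions}
Assumption \ref{A:loss} covers the five robust losses of \cite{Bako}: absolute value, Lasso-type, Huber, Abs-log and Vapnik. The last one is not positive definite and lies outside their theorem. Losses of superlinear growth, which that theorem allows, are left out here because they let one outlier move the estimate arbitrarily far.

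Every plant covered by \cite[Thm.~2]{Bako} satisfies \ref{A:det}. Their observability condition says that, without disturbances, the squared corrections over $T$ steps add up to at least a nondecreasing positive definite function of the norm of the first error. Suppose that there were unit vectors whose free outputs over $T$ steps tend to zero, and take them as prior errors. Each correction satisfies $\|W_k^{-1}(\hat x_k-\hat x_{k|k-1})\|^2\le2\psi(V_k^{-1}r_k)$. By induction all $T$ corrections would tend to zero, a contradiction. The plant is thus uniformly observable, which implies \ref{A:det} for bounded matrices \cite{Anderson}.

The inclusion is strict. Their Lyapunov condition is
\[
e^\top\big(A_{t-1}^\top W_t^{-2}A_{t-1}-W_{t-1}^{-2}\big)e\le2\psi(V_{t-1}^{-1}C_{t-1}e)\qquad\text{for all }t,e,
\]
with weights bounded above and below. For a Lipschitz loss, letting $\|e\|\to\infty$ gives $\|W_t^{-1}A_{t-1}W_{t-1}\|\le1$. The transition matrices must then be bounded, which already excludes the double integrator. Some rescaling is in fact necessary: with bounded weights and a Lipschitz loss the corrections are bounded, so a large error in an exponentially unstable mode diverges.

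\subsection{Convergence in the nonlinear case}
We now process the data in blocks of $T$ samples. This covers nonlinear plants, and it also handles attacks which are present at every instant. Consider the noise-free trajectory with state $x$ at time $t$. Let $H_t(x)$ stack its outputs at times $t,\dots,t+T-1$, and let $F_t(x)$ be its state at time $t+T$.
\begin{enumerate}[resume*=assume]
\item\label{A:lip} The maps $f_t$ have a common Lipschitz constant $L_f\ge1$, and $\{C_t\}$ is bounded.
\item\label{A:dist} There are integers $T,d\ge1$ and a constant $c\ge1$ such that
$\|x-x'\|\le c\,\psi_{d-1}\big(H_t(x)-H_t(x')\big)$ for all $t,x,x'$.
\end{enumerate}
Assumption \ref{A:dist} is uniform observability after the loss of any $d-1$ scalar samples in a block.

Put $\Lambda=L_f^T$, $M=3\Lambda$, $q=M/\beta$ and $\kappa=2\Lambda c/\beta$. The \emph{block observer} starts from a guess $\hat x_0$ and from $\sigma=\sigma_0$. Inside the block which begins at $t\in\{0,T,2T,\dots\}$, it predicts in open loop from $\hat x_t$. Once the stacked measurements $Y=(y_t,\dots,y_{t+T-1})$ are available, it sets $z=\hat x_t$ and makes one step for each $i\in\{0,\dots,d-1\}$, \emph{in the order} $d-1,\,0,\,d-2,\,1,\dots$ The step for $i$ is
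\begin{equation}\label{eq:block}
\left\{\begin{aligned}
&z^\circ\in\argmin_{u\in\Re^n}\mathcal J(u),\qquad \mathcal J(u)=\|u-z\|^2+\kappa^2\psi_i\big(Y-H_t(u)\big)^2,\\
&\varphi=\mathbf 1\big[\max\big(\mathcal J(z^\circ)^{1/2},\eps\big)>\sigma\big],\\
&z\leftarrow z^\circ\ \text{ if }\varphi=0,\qquad \sigma\leftarrow\beta q^{2\varphi}\sigma\ \text{ in both cases}.
\end{aligned}\right.
\end{equation}
It then sets $\hat x_{t+T}=F_t(z)$. A minimizer exists because $\mathcal J$ is continuous and coercive, and any minimizer may be used.

\begin{thm}\label{thm:block}
Let \ref{A:lip} and \ref{A:dist} hold, and let $\rho<d/(2T)$ and $\lambda,\eta\in(0,1)$. For every sufficiently small $\beta$, the block observer is resilient to the entry rate $\rho$, with decay $\lambda$ and exponent $\eta$.
\end{thm}

\begin{proof}
Let $Z$ stack the attacks in the block beginning at $t$, and put $b=\|Z\|_0$. By \ref{A:lip}, there is a constant $c_0\ge1$ with
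\[
\|Y-H_t(x_t)-Z\|\le c_0\delta,\qquad\|F_t(x_t)-x_{t+T}\|\le c_0\delta .
\]
In particular $\psi_b(Y-H_t(x_t))\le c_0\delta$. Number the steps \eqref{eq:block} consecutively across blocks. With $z$ the iterate before step $k$ and $t$ the start of its block, define
\[
E_k=\|z-x_t\|+\kappa c_0\delta+\eps .
\]
If $z^+$ is the iterate after this step, then, whether or not the block ends there,
\begin{equation}\label{eq:next}
E_{k+1}\le\Lambda\|z^+-x_t\|+(\kappa+1)c_0\delta+\eps .
\end{equation}
The test in \eqref{eq:block} ensures $\|z^+-z\|\le\sigma_k$. Hence $E_{k+1}\le2\Lambda E_k+\Lambda\sigma_k$, and (H1) holds.

Put $\Delta=2(\Lambda c+\kappa+1)c_0(\delta+\eps)$. Call step $k$ a \emph{false alarm} if $\varphi_k=1$ and $E_k\le\sigma_k$. Call it a \emph{false acceptance} if $\varphi_k=0$ and $E_{k+1}>\max(\sigma_{k+1},\Delta)$. Declare exactly these steps bad. Then (H2) and (H3) hold with $\ell=1$ by definition, and it remains to count the bad steps. We use two facts.

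(a) \emph{A step with $i\ge b$ is not a false alarm.} Indeed, $\mathcal J(z^\circ)\le\mathcal J(x_t)\le\|z-x_t\|^2+(\kappa c_0\delta)^2$, so an alarm implies $\sigma_k<E_k$.

(b) \emph{A step with $i+b\le d-1$ is not a false acceptance.} Indeed, if $\varphi_k=0$, then \ref{A:dist} and \eqref{eq:trim} give
\[
\|z^\circ-x_t\|\le c\big[\psi_i(Y-H_t(z^\circ))+\psi_b(Y-H_t(x_t))\big]\le c(\sigma_k/\kappa+c_0\delta).
\]
By \eqref{eq:next}, $E_{k+1}\le\beta\sigma_k/2+\Delta/2\le\max(\sigma_{k+1},\Delta)$.

Consider the two consecutive steps with $i=d-1-j$ and then $i=j$, where $j<d-1-j$. If $b\le j$, both facts apply to both steps and neither step is bad. If $j<b\le d-1-j$, the first step can only be bad as a false acceptance, and the second only as a false alarm. These two events exclude each other, since a false acceptance leaves $E>\sigma$ and a false alarm needs $E\le\sigma$. If $b>d-1-j$, both steps may be bad. In each case, the number of bad steps in the pair is at most the number of its indices $i$ which are smaller than $b$. By (a) and (b), the same is true of the unpaired step $i=(d-1)/2$ when $d$ is odd. \emph{A block therefore contains at most $b$ bad steps.}

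Any $j$ consecutive steps meet at most $j/d+2$ blocks. The bad steps thus have rate $\rho'=\rho T/d<1/2$ and burst size $N+d$. Lemma~\ref{lem:scale} applies with the decay $\lambda'=\beta^{1-2\rho'}M^{2\rho'}$ per step, which is $(\lambda')^{d/T}$ per sample. Since $M$ does not depend on $\beta$, both $\lambda'$ and the exponent $\ln M/\ln(M/\lambda')$ tend to zero with $\beta$. Finally, the error inside a block is at most $\Lambda(\|e_t\|+T\delta)$.
\end{proof}

\section{Some special cases}\label{sec:special}
In this section the plant is LTI, with matrices $A$, $B$, $C$.

\subsection{A closed-form observer based on the $\ell_1$ loss}
Let $(A,C)$ be observable. Its observability index $\ell$ is the least integer for which $C,CA,\dots,CA^{\ell-1}$ have no common nonzero null vector. After dropping redundant sensors and changing coordinates, we may assume that $C=[\,I\ \ 0\,]$. Partition $A$ accordingly into blocks $A_{ij}$.

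If $A_{12}A_{22}^je=0$ for all $j\le\ell-2$, then $CA^j\binom0e=0$ for all $j\le\ell-1$, so $e=0$. The pair $(A_{22},A_{12})$ is therefore observable with index at most $\ell-1$. The classical deadbeat construction \cite{OReilly} then provides $G$ with $(A_{22}-GA_{12})^{\ell-1}=0$. Choose
\[
\Gamma=\begin{bmatrix}I\\G\end{bmatrix},\qquad W_t^2=\Gamma\Gamma^\top+\diag(0,I),\qquad V_t=I,\qquad\psi=\|\cdot\|_1 .
\]
(If $\ell=1$, this means $\Gamma=W_t=I$.) Since $W_t^2C^\top=\Gamma$ and $C\Gamma=I$, the optimality condition of \eqref{eq:observer} is $\hat x_t=\hat x_{t|t-1}+\sigma_t\Gamma g$, where $g$ is a subgradient of $\|\cdot\|_1$ at $r_t-\sigma_tg$. Its solution is
\begin{equation}\label{eq:closed}
\hat x_t=\hat x_{t|t-1}+\Gamma\Sat_{\sigma_t}(r_t).
\end{equation}

\begin{thm}\label{thm:l1}
Let $(A,C)$ be observable with index $\ell$, and let $\rho<1/(2\ell)$ and $\lambda,\eta\in(0,1)$. Put $M=2+\|A\|+\sqrt{n_y}\,\|A\Gamma\|$. For every sufficiently small $\beta$, the observer \eqref{eq:closed} with the rule \eqref{eq:alarm}--\eqref{eq:scale} is resilient to the time rate $\rho$, with decay $\lambda$ and exponent $\eta$.
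\end{thm}

\begin{proof}
Let $p_t=\hat x_{t|t-1}-x_t$, $E_t=\|p_t\|+\delta+\eps$ and $a_t=\mathbf 1[\zeta_t\ne0]$. We have $\|e_t-p_t\|\le\sqrt{n_y}\|\Gamma\|\sigma_t$ and $p_{t+1}=Ap_t+A\Gamma\Sat_{\sigma_t}(r_t)-w_t$, which gives (H1). Condition (H2) holds because $\|C\|=1$.

At a quiet step the saturation is inactive, so
\[
p_{t+1}=\bar Ap_t+A\Gamma\nu_t-w_t,\qquad \bar A=A(I-\Gamma C),
\]
and $E_{t+1}\le ME_t$. The matrix $I-\Gamma C$ maps into $\ker C$, and $(I-\Gamma C)A$ acts on $\ker C$ as $A_{22}-GA_{12}$. Hence $\bar A^\ell=0$. After $\ell$ quiet steps, $E$ is thus at most a constant multiple $\Delta$ of $\delta+\eps$, and (H3) holds for every $\beta$. The decay in Lemma~\ref{lem:scale} is $\beta^{1-2\ell\rho}M^{2\ell\rho}$. It tends to zero with $\beta$, and so does the exponent.
\end{proof}

\subsection{The critical attack rate of an LTI system}
Let $X$ be the invariant subspace of $A$ associated with the eigenvalues of modulus at least one. We assume $X\ne\{0\}$, since otherwise an open-loop predictor ignores all attacks. Among the ratios of two such eigenvalues, consider those which are roots of unity, and let $T_0$ be the least common multiple of their orders. Define
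\begin{equation}\label{eq:dstar}
d_\star=\frac1{T_0}\min\Big\{\sum_{k=0}^{T_0-1}\|CA^kv\|_0\;:\;v\in\mathbb C^n\setminus\{0\},\ A^{T_0}v=\theta v,\ |\theta|\ge1\Big\}.
\end{equation}

\begin{lem}\label{lem:distance}
If $\rho<d_\star/2$, there are integers $T,d$ with $d>2\rho T$ such that $\sum_{t=0}^{T-1}\|CA^te\|_0\ge d$ for all nonzero $e\in X$.
\end{lem}

\begin{proof}
Let $S$ be the restriction of $A^{T_0}$ to the complexification of $X$. It is invertible and, by the choice of $T_0$, no ratio of two of its distinct eigenvalues is a root of unity. For an integer $g\ge1$, the map $z\mapsto z^g$ is therefore injective on the spectrum of $S$ and has nonzero derivative there. It has a holomorphic inverse near this spectrum, so every integer power of $S$ is a polynomial in $S^g$. By the Cayley--Hamilton theorem, the degree can be taken smaller than $n$.

Fix a nonzero $e\in X$ and let $c_i^\top$ be the rows of $C$. The outputs $CA^te$ split into the $T_0n_y$ scalar sequences
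\[
s_{k,i}(j)=c_i^\top A^kS^je,\qquad 0\le k<T_0,\quad 1\le i\le n_y .
\]
Consider the pairs $(k,i)$ for which $s_{k,i}\equiv0$. The vectors $v$ with $c_i^\top A^kS^jv=0$ for all these pairs and all $j\ge0$ form an $S$-invariant subspace. It contains $e$, hence also an eigenvector of $S$. By \eqref{eq:dstar}, at least $T_0d_\star$ of the sequences are not identically zero.

Suppose that one of the sequences vanishes at $j_0,j_0+g,\dots,j_0+(n-1)g$. Writing $S^{j-j_0}$ as a polynomial in $S^g$ of degree less than $n$ shows that it vanishes at every $j$. Choose $\gamma>0$ with $(1-\gamma)d_\star>2\rho$. By Szemer\'edi's theorem there is a $J$, depending only on $n$ and $\gamma$, such that each sequence which is not identically zero has at most $\gamma J$ zeros in $\{0,\dots,J-1\}$. The lemma follows with $T=T_0J$ and $d=\lceil(1-\gamma)d_\star T\rceil$.
\end{proof}

\begin{thm}\label{thm:exact}
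Consider an LTI plant and attacks of entry rate $\rho$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item Let $\rho<d_\star/2$. There are an observer and a $\lambda<1$ such that $\|e_t\|\le K\lambda^t(1+e_{\rm in}^2)$ when $\delta=0$. Moreover, for each $\eta\in(0,1)$ and $\eps>0$, there is an observer whose error is bounded independently of the values of the attack and satisfies, for every $\delta$,
\[
\limsup_{t\to\infty}\|e_t\|\le K\eps(1+\delta/\eps)^{1+\eta}.
\]
The observers do not use the burst size $N$, and $K$ depends only on $A,C,\rho,\eta,N$.
\item Let $\rho\ge d_\star/2$ and $\delta=0$. For any estimator, $\limsup_{t\to\infty}\|e_t\|$ can be made arbitrarily large by a choice of the initial state and of an attack with burst size $T_0d_\star$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Choose coordinates $x=(x^u,x^s)$ in which $A=\diag(A_u,A_s)$ and $C=[\,C_u\ \ C_s\,]$, where $A_u$ is the restriction of $A$ to $X$. Fix $\lambda\in(0,1)$ larger than the spectral radius of $A_s$. Predict $x^s$ in open loop, so that $\|e^s_t\|\le c_1(\lambda^te_{\rm in}+\delta)$ for some constant $c_1$. Then
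\[
y_t-C_s\hat x^s_t=C_ux^u_t+(\nu_t-C_se^s_t)+\zeta_t
\]
is a measurement of $x^u_t$ with bounded dense noise and with the same attack.

Take $T,d$ from Lemma~\ref{lem:distance}. The function $e\mapsto\psi_{d-1}(C_ue,\dots,C_uA_u^{T-1}e)$ is continuous, homogeneous and positive on the unit sphere. So \ref{A:dist} holds for $(A_u,C_u)$, and Theorem~\ref{thm:block} bounds the error in $x^u$. For $\eps>0$, the dense noise is eventually at most a constant times $\delta+\eps$. Applying Theorem~\ref{thm:block} again from a late block, where still $\sigma\ge\beta\eps$, gives the bound on the upper limit.

For $\delta=0$, run the block observer on the rescaled state $\lambda^{-t}x^u_t$, with rescaled inputs and measurements and with $\sigma_0=\eps=1$. Rescaling changes neither the support of the attack nor the zeros of the free outputs, so \ref{A:dist} holds for $(A_u/\lambda,C_u)$ with the same $T,d$. The rescaled dense noise is at most a constant times $e_{\rm in}$. By \eqref{eq:res}, the rescaled error is at most $K(1+e_{\rm in}^2)$.

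(b) Let $v$ attain the minimum in \eqref{eq:dstar}, and let $e\in X$ be its real or imaginary part, chosen nonzero. The support of $CA^{jT_0+k}e$ is contained in that of $CA^kv$. Define two attacks by
\[
(\zeta_t,\zeta'_t)=\begin{cases}(CA^te,\;0)&\text{if }\lfloor t/T_0\rfloor\text{ is even},\\(0,\;-CA^te)&\text{otherwise}.\end{cases}
\]
Each has at most $T_0d_\star$ nonzero entries in any $2T_0$ consecutive instants. It thus has entry rate $d_\star/2$ and burst size $T_0d_\star$. The trajectory $x_t$ under $\zeta$ and the trajectory $x_t+A^te$ under $\zeta'$ produce the same measurements. For one of them, the upper limit of the error is therefore at least $\frac12\limsup_t\|A^te\|$. This quantity is positive because $e\in X\setminus\{0\}$, and $e$ can be multiplied by any constant.
\end{proof}

\begin{rem}
Suppose that $T_0=1$, as is the case for almost every $A$. By the Hautus test, the inequality $2s<d_\star$ then says that the plant remains detectable after any $2s$ sensors are removed. This is the condition of \cite{Nakahira} for a fixed set of $s$ attacked sensors. Theorem~\ref{thm:exact} shows that it suffices against an attacker who corrupts $s$ sensors \emph{on average}, changes them freely, and at times controls all of them. When $T_0>1$, the condition $2s<d_\star$ can be strictly stronger.
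\end{rem}

\section{Illustrative examples}\label{sec:examples}
\subsection{A cyclic shift}
Let $A$ permute the $\ell$ coordinates of the state cyclically, and let $C$ read the first one. The observability index is $\ell$. We have $T_0=\ell$ and $A^\ell=I$, so $d_\star=1/\ell$. With one sensor, time rates and entry rates coincide, and Theorem~\ref{thm:exact}(b) shows that every estimator fails at the rate $1/(2\ell)$. The constant in Theorem~\ref{thm:l1} is thus the best possible for every $\ell$.

\subsection{The linear example of Bako et al.}
The plant simulated in \cite{Bako} has
\[
A=\begin{pmatrix}-1&1&0\\-1&0&0\\0&-1&-1\end{pmatrix},\qquad C=\begin{pmatrix}1&0&0\\0&0&1\end{pmatrix}.
\]
Its observability index is $2$, so the observer \eqref{eq:closed} tolerates every time rate below $1/4$. The eigenvalues are $-1$ and $\exp(\pm2\pi\mathrm i/3)$, which gives $T_0=6$ and $A^6=I$.

Along a nonzero free trajectory, the sum of the two outputs is $b(-1)^t$ for some $b$. If $b\ne0$, some output is nonzero at each instant, so there are at least six nonzero entries per period. The initial state $(0,0,1)^\top$ gives exactly six. If $b=0$, the two outputs are opposite, not identically zero, and $3$-periodic with zero sum, so there are at least eight. Hence $d_\star=1$: this plant can be estimated securely if and only if the entry rate is below $1/2$. An attack which hits each sensor at most once in five samples, as in the simulations of \cite{Bako}, has entry rate $2/5$ and can be rejected exactly.

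\section{Conclusion}
One scalar, driven by one bit per step, turns the disturbance-free convergence theorem for proximal observers into a global exponential result under persistent attacks, for stable and unstable plants alike. The closed-form observer reaches the best rate that can be stated in terms of the observability index, and the block observer reaches the critical rate of each LTI system.

Two limitations remain. The constants grow exponentially with the burst size and deteriorate near the critical rate, so practical tuning deserves a separate study. Also, the step \eqref{eq:block} is not convex for $i\ge1$. For linear plants it compares finitely many least-squares problems, at a cost which does not grow with time but can be very large. It would be useful to know how close convex losses can come to the rate $d_\star/2$.

\appendix
\section{The form of the noise term}
The bound \eqref{eq:res} has a floor $\eps$ and an exponent $1+\eta>1$. Both are unavoidable when the burst size is unknown. A similar obstruction to linear gains is known in control with a finite data rate \cite{Martins}.

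\begin{prop}
Consider $x_{t+1}=ax_t+w_t$, $y_t=x_t+\zeta_t$, with $a>1$ and $x_0=0$, and any causal estimator. Let $\mathcal B(N,\delta)$ be the upper limit, as $t\to\infty$, of the supremum of $|e_t|$ over all noises with $|w_k|\le\delta$ and all attacks with at most $N$ nonzero values in total. Then
\[
\mathcal B(0,\delta)+\mathcal B(N,0)\ge a^{N-1}\delta\qquad\text{for all }N\ge1,\ \delta>0 .
\]
\end{prop}

\begin{proof}
Take $w_s=\delta$, with no other disturbance. Then $x_{s+j}=a^{j-1}\delta$ for $j\ge1$. Up to time $s+N$, the same measurements arise from $x\equiv0$ with $N$ outliers. The two errors at time $s+N$ therefore have moduli adding up to at least $a^{N-1}\delta$. Let $s\to\infty$.
\end{proof}

Suppose that $\mathcal B(N,0)$ is finite for every $N$. Then $\mathcal B(0,\delta)/\delta\to\infty$ as $\delta\to\infty$, so \eqref{eq:res} cannot hold with $\eta=0$, whereas Theorems~\ref{thm:block} and~\ref{thm:l1} allow every $\eta>0$. Suppose instead that $\mathcal B(0,\delta)$ is finite for some $\delta>0$. Then $\mathcal B(N,0)$ grows at least exponentially with $N$. Neither the floor nor the exponential dependence on the burst size can therefore be removed.

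\end{document}
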